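# A Birthday Law for Modular Vision-language Alignment below the Concept Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

SmartCLIP aligns a caption with the coordinates of an image embedding that a learned mask selects. Its identification guarantee gives the embedding one coordinate per latent variable. We ask how far this width can be reduced when an image shows $s$ uniformly random concepts out of $N$, each with a continuous attribute, and a caption mentions a random $k<s$ of them.

For every text encoder that is continuously differentiable with full-rank Jacobian, exact alignment needs width $D\ge N$. Below that width we prove a birthday law. If $\log^{15}s\le k=o(s)$, $ks=o(N)$ and $ks/D\to\lambda$, the largest fraction of image-caption pairs that can be aligned tends to $e^{-\lambda/2}$. A hash table attains this value, and no nonlinear encoder or context-dependent mask improves it. When $k/s$ tends to a constant below one, we determine the exponent up to a constant factor. The obstruction comes from using coordinate masks. With orthogonal projections in their place, width $s$ suffices for exact alignment. At that width, exact alignment by finitely many rank-$k$ projections and a regular image encoder identifies the attributes of all $N$ concepts.

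## 1. Introduction

CLIP [1] is trained to match the embedding of an image with that of its caption, although a caption usually describes only part of the image. Xie et al. [2] address this mismatch with SmartCLIP. A caption $\mathbf t$ selects a binary mask $\hat{\mathbf m}(\mathbf t)$, and the encoders are asked to satisfy

$$f_{\rm I}(\mathbf i)\odot\hat{\mathbf m}(\mathbf t)=f_{\rm T}(\mathbf t).\tag{1}$$

Their identification theorem states that the sparsest solutions of (1) recover unions and intersections of the concept blocks that captions mention.

In that theorem the embedding is as wide as the latent vector, so every concept has coordinates of its own. Their ViT-L/14 model has 768 coordinates, far fewer than the number of things a caption can name. However, a single image shows few concepts, so one may hope to extend the theory to narrow embeddings by letting concepts share coordinates.

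Sharing has an evident cost. Suppose that "kite" and "bench" use the same coordinate, and an image shows both. That coordinate cannot hold both the color of the kite and the length of the bench, so some caption of the image is misaligned. This example alone gives no lower bound. A mask network can choose the coordinate for "kite" after reading the rest of the caption, and an encoder can mix attributes nonlinearly. The model might also arrange for all collisions to fall on a few captions and give those up.

We show that, for captions much shorter than the image's list of concepts, these freedoms give no asymptotic gain over hashing. Our contributions are the following.

i. We bound how narrow a solution of (1) can be, for any text encoder with full-rank Jacobian. Exact alignment needs width $N$. For $\log^{15}s\le k=o(s)$ and $ks=o(N)$, aligning a fixed fraction $1-\varepsilon$ of pairs takes width $(1+o(1))\,ks/(2\log\frac1{1-\varepsilon})$, and this width suffices.

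ii. We prove a finite-size bound, and a version for approximate alignment. For $k\le s/2$, bi-Lipschitz text encoders and $2s\le D\ll N$, the optimal squared alignment error has order $ks/D$.

iii. We show that replacing masks by projections lowers the width for exact alignment from $N$ to $s$, and we prove an identification guarantee at width $s$.

## 2. Related Work

**Latent variable identification.** Paired views identify shared blocks of latent variables [3, 4, 5], and Xie et al. [2] remove the need to know which block a caption shares. These results give the representation at least the dimension of the latent block being recovered. Garfinkle and Hillar [6] identify overcomplete *linear* dictionaries by intersecting the subspaces spanned by sparse supports. Our Theorem 5.2 uses their intersection idea and that of [2], with nonlinear encoders.

**Width and superposition.** Elhage et al. [7] study how sparse features share neurons. The closest lower bound is due to Garg, Kleinberg and Peng [8]. They show that linear encoding and linear readout of all $s$-sparse inputs, to a fixed accuracy and for large $N$, need width $\Omega(s^2\log(N/s)/\log s)$. Other recent work treats computation on superposed features [9], linear readout of compositional concepts [10], and retrieval margins [11]. These results concern linear readouts or inner-product scores and do not imply a bound for (1). Our bound is for the average case, allows nonlinear encoders, and has a sharp constant.

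**Hashing.** Our hash table is the classical one with ordered insertion [12], whose layout depends only on the stored set [13]. Berger et al. [14] study how many cells such a layout must reassign when one key changes, and prove worst-case bounds for full tables. We need a different statement: a bound on the probability that *no* key of a random subset moves, in a sparse table, for every possible layout.

## 3. Problem Formulation

**Notations.** We write $[n]=\{1,\dots,n\}$, $V+y=V\cup\{y\}$ and $V-x=V\setminus\{x\}$. The falling factorial is $(n)_r$, and logarithms are natural. Throughout, $1\le k<s\le N$.

**Data-generating process.** Draw a uniform $s$-subset $S\subset[N]$. The image latent $\mathbf z_{\rm I}\in\mathbb R^N$ has independent uniform entries in $(0,1)$ on $S$, called *attributes*, and is zero elsewhere. Draw a uniform $k$-subset $B\subset S$, and obtain the caption latent $\mathbf z_{\rm T}$ by keeping the entries in $B$.

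This is the process $\mathbf z_{\rm T}=\mathbf z_{\rm I}\odot\mathbf m$ of [2], with a sparse latent and an independent Bernoulli mask, conditioned on $k$ concepts being retained. We omit modality-specific noise and absorb the invertible generating functions into the encoders. Images then form a disjoint union of $s$-dimensional cubes, one for each $S$. Captions form a disjoint union of $k$-dimensional cubes.

**Goals.** For a given width $D$, we ask:

a. *Aligning pairs:* what fraction of image-caption pairs can satisfy (1)?

b. *Identifying concepts:* can some form of modular alignment be exact and identify all $N$ concepts when $D\ll N$?

## 4. Width Theory

**The learning objective.** A *model of width $D$* consists of encoders $f_{\rm I},f_{\rm T}$ with values in $\mathbb R^D$ and a mask function $\hat{\mathbf m}$ of the caption with values in $\{0,1\}^D$. A pair is *aligned* if it satisfies (1).

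**Condition 4.1 (Regular Models).** The maps $f_{\rm I}$ and $\hat{\mathbf m}$ are measurable. On each caption cube, $f_{\rm T}$ is $C^1$ and its Jacobian has rank $k$.

Let $\alpha=\alpha(N,s,k,D)$ be the supremum, over regular models, of the probability that a pair is aligned.

**Discussion.** A smooth text encoder with a smooth inverse satisfies Condition 4.1. The mask may depend discontinuously on every concept and attribute in the caption. We impose no sparsity, so our impossibility results hold under any sparsity penalty.

**Proposition 4.2 (Exact Alignment).** *A regular model that aligns almost every pair exists if and only if $D\ge N$.*

Thus sparse images save no width at all, even when captions omit a single concept. Our main result describes what happens at smaller widths.

**Theorem 4.3 (Birthday Law).** *Let $s\to\infty$ with*

$$k\ge\log^{15}s,\qquad k/s\to\rho\in[0,1),\qquad ks/N\to0,\qquad ks/D\to\lambda\in[0,\infty].$$

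*Then*

$$e^{-(1-\rho)\lambda/2}\le\liminf\alpha\le\limsup\alpha\le e^{-(1-\sqrt\rho)^2\lambda/2}.$$

*In particular, if $k=o(s)$, then $\alpha\to e^{-\lambda/2}$.*

**The threshold.** In this regime, almost all pairs can be aligned when $D\gg ks$, and almost none when $D\ll ks$. Width $s$ is enough to encode an image injectively, so masking multiplies the required width by a factor of order $k$. This answers Goal a.

The next bound needs no asymptotics.

**Theorem 4.4 (Finite Sizes).** *Let $D\ge s$ and $\kappa=k(\sqrt s-\sqrt k)^2/(2D)$. Then*

$$\frac{\kappa}{1+8\kappa}-\frac{ks}{N}\;\le\;1-\alpha\;\le\;\frac{k(s-k)}{2(D-s+1)}.$$

Both sides are $(1+o(1))\,ks/(2D)$ when $k=o(s)$ and $ks\ll D\ll N$.

**Approximate alignment.** The same ratio governs the squared error, once the scale of the text encoder is fixed.

**Theorem 4.5 (Squared Error).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge1$, $2k\le s$ and $2s\le D\le c_0N/K^2$. Suppose a regular model satisfies*

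$$\|\mathbf z-\mathbf z'\|\le\|f_{\rm T}(\mathbf z)-f_{\rm T}(\mathbf z')\|\le K\|\mathbf z-\mathbf z'\|$$

*on each caption cube. Then*

$$\mathbb E\|f_{\rm I}\odot\hat{\mathbf m}-f_{\rm T}\|^2\ge c_0K^{-4}\,ks/D.$$

*Some model with injective encoders and $K=1$ has error at most $C_0\,ks/D$.*

**Theoretical contribution.** A Cauchy–Schwarz argument bounds the expected number of collisions from below. The difficulty in Theorem 4.3 is to show that no model can concentrate them on few captions. For an arbitrary model, we select a family of collisions and prove that the number a random caption loses is asymptotically Poisson. The proof uses the entropy pinning argument of [15, 16] and the method of factorial moments.

## 5. Hashed Masks and Projections

**Alignment through hashed masks.** Give each concept $j\in[N]$ a preference order on the $D$ coordinates. To encode an image or a caption, process its concepts in increasing order of $j$. Write $j+z_j$ in the first free coordinate on the list of $j$, and leave unused coordinates at zero. The mask of a caption is its set of occupied coordinates. Both encoders are injective and affine on each cube, and each mask has exactly $k$ ones.

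**Proposition 5.1 (Hashing).** *For $D\ge s$, some choice of preference orders aligns a pair with probability at least $\exp\!\big(-\frac{k(s-k)}{2(D-s+1)}\big)$.*

**Alignment through projections.** A mask is a diagonal orthogonal projection. Dropping the word "diagonal" gives the constraint

$$\hat P(\mathbf z_{\rm T})\,f_{\rm I}(\mathbf z_{\rm I})=f_{\rm T}(\mathbf z_{\rm T})\quad\text{for all pairs}.\tag{2}$$

Here $\hat P$ is any function from captions to a finite set of rank-$k$ orthogonal projections.

**Theorem 5.2 (Identification at Width $s$).** *Let $D=s$.*

*(i) Constraint (2) has a solution whose encoders are injective and affine on each cube.*

*(ii) Take any solution in which $f_{\rm I}$ is $C^1$ with invertible Jacobian on each image cube. There are vectors $v_1,\dots,v_N\in\mathbb R^s$, any $s$ of them linearly independent, and strictly monotone functions $\phi_j$, such that*

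$$\langle v_j,f_{\rm I}(\mathbf z_{\rm I})\rangle=\phi_j(z_j)\quad\text{whenever the image shows concept }j.$$

*The projection of a caption has range spanned by the $v_j$ of its concepts.*

Each attribute is therefore read from one fixed direction, whatever else the image shows. This answers Goal b, at the least width that admits an image encoder with full-rank Jacobian. The construction in (i) is polynomial interpolation, as used in key-value stores [17].

## 6. Conclusion and Limitation

In the sparse model above, the exact alignment on which SmartCLIP's guarantee rests is impossible below one coordinate per concept. Under the hypotheses of Theorem 4.3, aligning most pairs takes width of order $ks$, and hashing is asymptotically optimal for short captions. Projections restore exact alignment and identification at width $s$.

**Limitation.** The exponents in Theorem 4.3 differ by the factor $(1+\sqrt\rho)/(1-\sqrt\rho)$, and we do not determine the threshold when $k/s\to1$. Our results concern the alignment constraint for uniformly distributed concepts with continuous attributes. They make no claim about contrastive training or retrieval accuracy. The construction in Theorem 5.2(i) can be badly conditioned.

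## References

[1] A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.

[2] S. Xie, L. Kong, Y. Zheng, Y. Yao, Z. Tang, E. P. Xing, G. Chen, K. Zhang. SmartCLIP: Modular vision-language alignment with identification guarantees. CVPR, 2025. arXiv:2507.22264.

[3] J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. NeurIPS, 2021.

[4] I. Daunhawer et al. Identifiability results for multimodal contrastive learning. ICLR, 2023.

[5] D. Yao et al. Multi-view causal representation learning with partial observability. ICLR, 2024.

[6] C. J. Garfinkle, C. J. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. arXiv:1606.06997.

[7] N. Elhage et al. Toy models of superposition. 2022.

[8] N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.

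[9] X. Li et al. The ball and the box: Two geometries of computation in superposition. arXiv:2610.11744.

[10] A. Uselis, A. Dittadi, S. J. Oh. Compositional generalization requires linear, orthogonal representations in vision embedding models. arXiv:2602.24264.

[11] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

[12] O. Amble, D. E. Knuth. Ordered hash tables. The Computer Journal, 1974.

[13] M. Naor, V. Teague. Anti-persistence: History independent data structures. STOC, 2001.

[14] A. Berger, W. Kuszmaul, A. Polak, J. Tidor, N. Wein. Memoryless worker-task assignment with polylogarithmic switching cost. arXiv:2008.10709.

[15] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[16] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

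[17] G. Garimella, B. Pinkas, M. Rosulek, N. Trieu, A. Yanai. Oblivious key-value stores and amplification for private set intersection. CRYPTO, 2021.

[18] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

---

# Supplementary Material

## 7. Proof for Proposition 4.2 and Two Lemmas

We call a coordinate a *cell*. We repeatedly use the *level-set fact*: for a $C^1$ function $\phi$, the set $\{\phi=0,\ \nabla\phi\ne0\}$ has measure zero.

*Proof of Proposition 4.2.* If $D\ge N$, use the identity encoders and mask the support of the caption.

Conversely, suppose almost every pair is aligned. Fix a $(k-1)$-set $C\subset[N]$. For $w\in(0,1)^N$ and $j\notin C$, let $F_j(w)$ be the embedding of the caption with concepts $C+j$ and attributes taken from $w$. Any two such captions belong to a common image, because $s\ge k+1$.

For almost every $w$, the following holds for all $j,j'$ and all cells $c$. If $[F_j]_c$ and $[F_{j'}]_c$ both have nonzero gradient, then both are nonzero by the level-set fact. By (1), both equal the same image coordinate. The level-set fact, applied to their difference, shows that their gradients agree.

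So each cell contributes at most one nonzero gradient in $\mathbb R^N$. By the rank condition, the span of these gradients contains $\mathbb R^{C+j}$ for every $j$. Hence $D\ge N$. ∎

**Placements.** Let $\mu$ be the uniform law on $\Omega=[N]\times(0,1)$. A *point* of $\Omega$ is a concept with an attribute. A *placement* measurably assigns to each $k$-set $B\subset\Omega$ an injection $\sigma_B:B\to[D]$. Two sets $B,B'$ *clash* if $\sigma_B(x)=\sigma_{B'}(y)$ for some $x\in B\setminus B'$ and $y\in B'\setminus B$.

In Sections 7–9, $S$ consists of $s$ independent points with law $\mu$. Let $W(S)$ be a largest clash-free family of $k$-subsets of $S$, with ties broken by a fixed rule. Let $\beta$ be the supremum over placements of $\Pr[B\in W(S)]$, where $B$ is a uniform $k$-subset of $S$.

**Lemma 7.1.** $\alpha\le\beta+ks/N$.

*Proof.* Fix a regular model. At each caption $B$, some $k\times k$ minor of the Jacobian is nonzero. So there is an injection $\sigma_B$ such that cell $\sigma_B(x)$ has nonzero derivative in the attribute of $x$, for all $x\in B$. Take the first such injection. On sets with a repeated concept, define $\sigma_B$ by any fixed rule.

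Suppose two captions of an image clash at cell $c$. Their $c$-th coordinates both have nonzero gradient, and so does their difference, since only the first depends on $x$. For almost every image these two coordinates are therefore nonzero and unequal. So the two captions are not both aligned.

Now take $s$ independent points. Replace every point whose concept is repeated by a fresh point, drawing the new concepts without replacement from those not kept. By symmetry the result is a random image as in Section 3. Its aligned captions that contain no replaced point form a clash-free family of subsets of $S$. A random caption contains a replaced point with probability at most $ks/N$. ∎

**Losers.** Fix $S$, a cell $c$ and distinct $x,y\in S$. Say that $x$ has a claim against $y$ if some $B\in W(S)$ contains $x$, omits $y$, and has $\sigma_B(x)=c$. At most one of $x,y$ has a claim against the other, and that point wins. If neither has a claim, a fixed order on $\Omega$ decides. Thus:

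- exactly one of $x,y$ *loses at $c$*, and which one depends only on $S$, $c$ and $\{x,y\}$;
- if $x\in B$ loses to some $y\in S\setminus B$ at $\sigma_B(x)$, then $B\notin W(S)$.

**Weights.** Given a channel $p(c\mid y)$ from $\Omega$ to $[D]$, define

$$q(c)=\int p(c\mid y)\,d\mu(y),\qquad\zeta=\sum_cq(c)\min\{Dq(c),2\},\qquad a(c,y)=\frac{p(c\mid y)}{\zeta\max\{1,Dq(c)/2\}}.$$

**Lemma 7.2.** *With norms taken in $L^1(\mu)$:*

*(i) $a(c,y)\le p(c\mid y)$ and $D\|a(c,\cdot)\|\le2$.*

*(ii) $D\,p(c\mid x)\,a(c,y)\,\mu(dx)\,\mu(dy)$ is a probability law on triples $(x,c,y)$, invariant under exchanging $x$ and $y$.*

*(iii) If $p'$ is another channel and $\Delta=\sum_c\|p(c\mid\cdot)-p'(c\mid\cdot)\|$, then $\sum_cq(c)\,D\|a(c,\cdot)-a'(c,\cdot)\|\le16\Delta$.*

*Proof.* Summing $q\min\{Dq,2\}\ge2q-1/D$ over cells gives $\zeta\ge1$. Also $D\|a(c,\cdot)\|=\min\{Dq(c),2\}/\zeta$. Parts (i) and (ii) follow.

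For (iii), put $\varphi_c=Dp(c\mid\cdot)$ and $\psi_c=2\varphi_c/\max\{2,\|\varphi_c\|\}$. Then $Da(c,\cdot)=\psi_c/\zeta$ and $\zeta=\sum_cq(c)\|\psi_c\|$. The triangle inequality gives

$$\|\psi_c-\psi'_c\|\le\frac{4\|\varphi_c-\varphi_c'\|}{\max\{2,\|\varphi_c\|\}}.$$

Since $\|\varphi_c\|=Dq(c)$, we get $\sum_cq(c)\|\psi_c-\psi'_c\|\le4\Delta$. Since $\|\psi'_c\|\le2$, we then get $|\zeta-\zeta'|\le6\Delta$. The sum in (iii) is at most $4\Delta+2\cdot6\Delta$. ∎

## 8. Proof for Theorem 4.4

The upper bound follows from Proposition 5.1. For the lower bound, fix a placement and put $n=\lfloor\sqrt{ks}\rfloor$, $h=s-n$ and $\eta=(n-k+1)/n$. Since $(k-1)/n\le k/(n+1)\le\sqrt{k/s}$, we have $\eta h\ge(\sqrt s-\sqrt k)^2$.

Let $T$ and $R$ consist of $n$ and $h$ independent points. Let $S=T\cup R$, and let $B$ be a uniform $k$-subset of $T$. Given $S$, the set $B$ is uniform.

For a finite set $V$, let $p_V(\cdot\mid y)$ be the law of $\sigma_A(y)$, where $A$ is a uniform $k$-subset of $V+y$ containing $y$. Let $a_V$ be its weights. For $x\in T$, a fraction $\eta$ of the sets defining $p_T(\cdot\mid y)$ omit $x$, so $\eta\,p_{T-x}\le p_T$. The cells $\sigma_B(x)$ are distinct, and hence

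$$\sum_{x\in B}\eta\,a_{T-x}(\sigma_B(x),y)\le1.$$

We may therefore let each $y\in R$ independently *challenge* at most one $x\in B$, choosing $x$ with probability $\eta\,a_{T-x}(\sigma_B(x),y)$. Let $Z$ count the challenges in which $x$ loses to $y$ at $\sigma_B(x)$. If $Z>0$, then $B\notin W(S)$.

Take $x$ uniform in $B$ and put $U=T-x$. Given $U$, the pair $(x,\sigma_B(x))$ has law $\mu(dx)\,p_U(c\mid x)$. Exchanging $x$ and $y$ preserves $S$ and reverses the outcome. Lemma 7.2(ii) thus gives

$$\mathbb EZ=\frac{\eta kh}{2D}=:\kappa'\ge\kappa.$$

Given $(T,B)$, the number of challenges is binomial with parameters $h$ and $\xi$, where $\xi\le2\eta k/D$ and $\mathbb E\xi=\eta k/D$. Hence $\mathbb EZ(Z-1)\le h^2\,\mathbb E\xi^2\le8\kappa'^2$. By Cauchy–Schwarz,

$$\Pr[Z>0]\ge\frac{\kappa'}{1+8\kappa'}\ge\frac{\kappa}{1+8\kappa}.$$

Lemma 7.1 completes the proof. ∎

## 9. Proof for Theorem 4.3

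We first show that in a dense set family, almost every point is nearly independent of every small set of other points.

**Lemma 9.1.** *Let $\mathcal F$ be a family of $\ell$-subsets of an $n$-set $V$, with $|\mathcal F|\ge(n+1)e^{-b}\binom n\ell$. Put $\pi=\ell/n$, and let $P(X)$ be the fraction of members that contain $X$. For every integer $g\ge0$ and every $\delta>0$, all but $(2g+1)b/(2\delta^2)$ points $y$ satisfy*

$$|P(X+y)-\pi P(X)|\le\delta\quad\text{for all }X\subset V-y\text{ with }|X|\le g.\tag{3}$$

*Proof.* For each point $y$ violating (3), fix a witness $X_y$ and the sign $\epsilon_y$ of the difference. Join $y$ to the violating points in $X_y$. This digraph has out-degree at most $g$, so its underlying graph is $(2g+1)$-colorable. A largest color class $Y$ satisfies $X_y\cap Y=\emptyset$ for all $y\in Y$. Define

$$\Xi(A)=\sum_{y\in Y}\epsilon_y\,(\mathbf 1[y\in A]-\pi)\,\mathbf 1[X_y\subset A].$$

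Let $Q$ include each point in $A$ independently with probability $\pi$. Conditioning on $A\setminus Y$ and applying Hoeffding's lemma gives $\mathbb E_Qe^{\tau\Xi}\le e^{\tau^2|Y|/8}$.

Since $Q(|A|=\ell)\ge1/(n+1)$, the uniform law on $\mathcal F$ is $Q$ conditioned on an event of probability at least $e^{-b}$. Jensen's inequality gives $\tau\delta|Y|\le b+\tau^2|Y|/8$. Taking $\tau=4\delta$ yields $|Y|\le b/(2\delta^2)$. ∎

*Proof of Theorem 4.3.* The lower bound is trivial for $\lambda=\infty$. Otherwise $s/D\to0$, and it follows from Proposition 5.1.

For the upper bound, Lemma 7.1 lets us work with $\beta$. Since $\beta$ is nondecreasing in $D$, we may assume $0<\lambda<\infty$. Fix a placement for each $s$, a number $\pi_0\in(\rho,1)$, and an even integer $M\ge2$. Implicit constants may depend on $\lambda$, $\pi_0$ and $M$. Put $L=\log s$, and write $\approx$ for total variation distance $o(1)$.

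The argument has four steps. **Step 1** reveals a few cells so that the others become nearly independent. **Step 2** defines challenges under this conditioning. **Step 3** shows that several challenges can be reversed separately. **Step 4** computes the factorial moments of the number of lost challenges.

**Step 1.** Let $T_0$ consist of $n_0=\lfloor k/\pi_0\rfloor$ independent points, and let $R$ consist of $h=s-n_0$ further independent points. Let $S=T_0\cup R$, and let $B_0$ be a uniform $k$-subset of $T_0$. List the pairs $(x,\sigma_{B_0}(x))$, $x\in B_0$, in random order as $I_1,\dots,I_k$.

By exchangeability, the entropies $H_v=H(I_{v+1}\mid T_0,I_1,\dots,I_v)$ are nonincreasing. They lie between $0$ and $\log(n_0D)\le4L$. So some $u\le L^2$ has $H_u-H_{u+M}=O(1/L)$. Put $\theta=(I_1,\dots,I_u)$, and call its points *pinned*.

For $r\le M$, compare the law of $(I_{u+1},\dots,I_{u+r})$ given $(T_0,\theta)$ with the product of its marginals. The expected relative entropy is $\sum_{i=0}^{r-1}(H_u-H_{u+i})=o(1)$. By Pinsker's inequality,

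$$\text{given }(T_0,\theta),\ I_{u+1},\dots,I_{u+r}\text{ are i.i.d. up to expected total variation }o(1).\tag{4}$$

Remove the pinned points from $T_0$ and $B_0$ to obtain $T$ and $B$. Their sizes are $n=n_0-u$ and $\ell=k-u$, and $\pi=\ell/n\to\pi_0$. For an $\ell$-set $A$, write $\sigma_A$ for the placement of $A$ together with the pinned points.

For a finite set $V$, let $\mathcal F(V)$ be the family of $\ell$-sets $A\subset V$ such that $\sigma_A$ puts the pinned points in the cells recorded by $\theta$. Let $P_V(X)$ be the fraction of its members that contain $X$. Given $(\theta,T)$, the set $B$ is uniform on $\mathcal F(T)$.

Let $p_V(\cdot\mid y)$ now denote the law of $\sigma_A(y)$, where $A$ is uniform among the members of $\mathcal F(V+y)$ containing $y$. If there are none, take the uniform law. Let $q_V$ and $a_V$ be the associated quantities from Section 7. All of these depend on $\theta$.

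Set

$$b=4L^3,\qquad g=\lceil2b/\log(1/\pi_0)\rceil,\qquad\delta=L^{-4}.$$

Call an $n$-set $V$ *dense* if $|\mathcal F(V)|\ge(n+1)e^{-b}\binom n\ell$. Call $y$ *typical in $V$* if $V$ is dense and $y$ satisfies (3) for $\mathcal F(V)$.

Given $T$ and the pinned points, their cells partition the $\ell$-subsets of $T$ into at most $D^u$ classes. So $T$ fails to be dense with probability at most $D^u(n+1)e^{-b}=o(1)$. By Lemma 9.1, a dense set has $O(L^{14})=o(\ell)$ atypical points. Hence a uniform point of $B$ is typical in $T$ with probability $1-o(1)$.

Induction on (3) shows that every set $X$ of at most $g$ points typical in $T$ satisfies

$$P_T(X)=\pi^{|X|}+O(\delta).\tag{5}$$

**Step 2.** For $y\notin T_0$, let $G(y)$ be the set of $x\in B$ such that $x$ is typical in $T$ and $y$ is typical in $T-x+y$. We claim that, uniformly in $\theta,T,B,y$,

$$\sum_{x\in G(y)}p_{T-x}(\sigma_B(x)\mid y)\le\frac1{1-\pi_0}+o(1).\tag{6}$$

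Assume $G(y)$ is nonempty. For $x\in G(y)$, let $\mathcal A_x$ consist of the members of $\mathcal F(T+y)$ that contain $y$ and omit $x$. Let $A_0$ be the least of the sizes $|\mathcal A_x|$. The cells $\sigma_B(x)$ are distinct, so the left side of (6) is at most $|\bigcup_x\mathcal A_x|/A_0$.

Let $X\subset G(y)-x$ have at most $g$ points. By (3), conditioning on the presence or absence of a typical point outside $X$ changes the probability of containing $X$ by $O(\delta)$. Apply this along the chain

$$\mathcal F(T)\supset\mathcal F(T-x)\subset\mathcal F(T-x+y)\supset\mathcal A_x.$$

With (5), it shows that a fraction $\pi^{|X|}+O(\delta)$ of the members of $\mathcal A_x$ contain $X$.

In particular, $|\mathcal A_x\cap\mathcal A_{x'}|=(1-\pi+O(\delta))|\mathcal A_x|$ for distinct $x,x'\in G(y)$. Exchanging $x$ and $x'$ shows that every $|\mathcal A_x|$ is $(1+O(\delta))A_0$.

List $G(y)$ as $x_1,x_2,\dots$. A member of $\mathcal A_{x_i}$ that lies in no earlier family contains $x_1,\dots,x_{i-1}$. For $i\le g$, there are $(\pi^{i-1}+O(\delta))A_0$ such members. All remaining members of the union contain $y,x_1,\dots,x_g$, so there are at most $\pi^g\binom n{\ell-1}$ of them. Density gives $A_0\ge(\pi-\delta)e^{-b}\binom n\ell$. Therefore

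$$\frac{|\bigcup_x\mathcal A_x|}{A_0}\le\frac1{1-\pi}+O(g\delta)+O(\pi^ge^b).$$

Both error terms tend to zero, which proves (6).

Choose a deterministic $\eta=1-\pi_0+o(1)$ such that $\eta$ times the left side of (6) is always at most one. Let each $y\in R$ independently challenge at most one $x\in G(y)$, choosing $x$ with probability $\eta\,a_{T-x}(\sigma_B(x),y)$. Let $Z$ count the challenges in which $x$ loses to $y$ at $\sigma_B(x)$. Then

$$\Pr[B_0\in W(S)]\le\Pr[Z=0].\tag{7}$$

**Step 3.** Fix $1\le r\le M$. Write $I_{u+i}=(x_i,c_i)$ for $i\le r$, and put $U=T\setminus\{x_1,\dots,x_r\}$. Define a finite measure $\nu_r$ by taking the law of $(\theta,U,(x_i,c_i)_{i\le r})$ and adjoining points $y_i$ with weight

$$\prod_{i=1}^rD\,a_{T-x_i}(c_i,y_i)\,\mu(dy_i).$$

Let $\nu_r^*$ be the probability law with the same distribution of $(\theta,U)$ as in the original experiment, under which the triples $(x_i,c_i,y_i)$ are conditionally i.i.d. with the law of Lemma 7.2(ii) for $p_U$. We show that

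$$\nu_r\approx\nu_r^*.\tag{8}$$

*The points are nearly independent of $(\theta,U)$.* Let $(x'_i)$ be a uniform ordered sample of $r$ points from $T\setminus B$. Condition on $(\theta,T)$ with $T$ dense, and fix a tuple of distinct typical points. By (5), it equals $(x_i)$ with probability

$$\frac{\pi^r+O(\delta)}{(\ell)_r}=(1+o(1))n^{-r}.$$

By (5) and inclusion–exclusion, it equals $(x'_i)$ with probability

$$\frac{(1-\pi)^r+O(\delta)}{(n-\ell)_r}=(1+o(1))n^{-r}.$$

There are $(1-o(1))n^r$ such tuples, so $(\theta,T,(x_i))\approx(\theta,T,(x_i'))$. The points $x'_i$ lie outside the caption, so they are i.i.d. with law $\mu$ and independent of $\theta$ and of the rest of $T$. Thus

$$\mathrm{law}(\theta,U,x_1,\dots,x_r)\approx\mathrm{law}(\theta,U)\otimes\mu^{\otimes r}.\tag{9}$$

*The cells nearly follow one channel.* By (4), up to total variation $o(1)$, the cells $c_i$ are independent given $(\theta,T,(x_i))$, with laws $p_{T-x_i}(\cdot\mid x_i)$.

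For $1\in J\subset[r]$, let $\gamma_J$ be the law of $c_1$ given $(\theta,T,(x_i)_{i\in J})$. It is the law of $\sigma_A(x_1)$ for $A$ uniform among the members of $\mathcal F(T)$ containing $X_J=\{x_i:i\in J\}$. The previous paragraph gives $\mathbb E\|\gamma_J-\gamma_{\{1\}}\|_1=o(1)$, where $\gamma_{\{1\}}=p_{T-x_1}(\cdot\mid x_1)$.

By inclusion–exclusion, $p_U(\cdot\mid x_1)$ is the normalization of

$$\sum_J(-1)^{|J|-1}P_T(X_J)\,\gamma_J$$

whenever this measure is nonzero. With probability $1-o(1)$ all $x_i$ are typical. So by (5), the $\ell_1$ distance from this measure to $\pi(1-\pi)^{r-1}\gamma_{\{1\}}$ tends to zero in probability. The same applies to each index $i$, giving

$$\mathbb E\,\|p_{T-x_i}(\cdot\mid x_i)-p_U(\cdot\mid x_i)\|_1=o(1).\tag{10}$$

Let $Q^*$ be the law under which the $(x_i,c_i)$ are i.i.d. with law $\mu(dx)\,p_U(c\mid x)$ given $(\theta,U)$. By (4), (9) and (10), the law of $(\theta,U,(x_i,c_i))$ is $\approx Q^*$.

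*The weights can be replaced.* The weight of each $y_i$ has mass at most 2. So starting from $Q^*$ changes $\nu_r$ by $o(1)$. Put

$$\Delta_i=\int\|p_{T-x_i}(\cdot\mid y)-p_U(\cdot\mid y)\|_1\,d\mu(y).$$

Under $Q^*$, given $\theta$, $U$ and the other points $x_{i'}$, the point $x_i$ has law $\mu$ and the cell $c_i$ has law $q_U$. So (10) gives $\mathbb E_{Q^*}\Delta_i=o(1)$. By Lemma 7.2(iii), replacing $a_{T-x_i}$ by $a_U$ changes the measure by at most $2^{r-1}\cdot16\,\mathbb E_{Q^*}\Delta_i$. After all $r$ replacements the measure is $\nu_r^*$. This proves (8).

**Step 4.** Expand $\mathbb E(Z)_r$ over ordered tuples of lost challenges. Their challengers are distinct. By Lemma 7.2(i), tuples with a repeated target contribute at most $h^rr^2\ell^{r-1}(2/D)^r=O(1/k)$. Hence

$$\mathbb E(Z)_r=(h)_r(\ell)_r\Big(\frac\eta D\Big)^r\,\big(\nu_r\otimes\mu^{\otimes(h-r)}\big)\big[\forall i:\ x_i\in G(y_i),\ x_i\text{ loses to }y_i\text{ at }c_i\big]+o(1).$$

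The conditions $x_i\in G(y_i)$ cost $o(1)$. Indeed, under $\nu_1$ the event that $x_1$ is not typical in $U+x_1$ has mass $o(1)$, by Step 1. By (8) and the symmetry of $\nu_1^*$, so does the event that $y_1$ is not typical in $U+y_1$. Under $\nu_r$, the event $x_i\notin G(y_i)$ has mass at most $2^{r-1}$ times the sum of these two masses.

Now replace $\nu_r$ by $\nu_r^*$. Exchanging $x_i$ and $y_i$ preserves both this law and the set $S$. It reverses the $i$-th outcome and leaves the others unchanged. So all $r$ challenges are lost with probability exactly $2^{-r}$, and

$$\mathbb E(Z)_r\to\Lambda^r,\qquad\Lambda=\frac\lambda2(1-\pi_0)\Big(1-\frac\rho{\pi_0}\Big).$$

Since $M$ is even, Bonferroni's inequality gives $\Pr[Z=0]\le\sum_{r=0}^M(-1)^r\,\mathbb E(Z)_r/r!$. The placements were arbitrary, so (7) yields

$$\limsup\beta\le\sum_{r=0}^M\frac{(-\Lambda)^r}{r!}.$$

Letting $M\to\infty$ gives $\limsup\beta\le e^{-\Lambda}$. Finally, take $\pi_0=\sqrt\rho$ if $\rho>0$, and let $\pi_0\downarrow0$ if $\rho=0$. ∎

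## 10. Proof for Theorem 4.5

We use two standard inequalities for a Lipschitz function $\phi$ and independent uniform points $z,z'$ of a unit cube:

$$\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2,\qquad\mathbb E|\phi(z)-\phi(z')|\le\mathbb E\|\nabla\phi\|.\tag{11}$$

The first is Poincaré's inequality. The second follows from Pisier's Gaussian inequality [18] by applying the normal distribution function in each coordinate.

**Step 1.** Fix a $k$-set $B\subset[N]$ and a cell $c$. On the cube of $B$, write $f=[f_{\rm T}]_c$ and $m=[\hat{\mathbf m}]_c$, and put

$$w=\mathbb Em,\qquad e=\mathbb E\|\nabla f\|^2,\qquad v^0=\mathbb E[(1-m)f^2],\qquad v^1=\min_t\mathbb E[m(f-t)^2].$$

We claim that

$$\operatorname{Var}f\le4\sqrt{(v^0+v^1)e}\qquad\text{and}\qquad\operatorname{Var}f\le4\sqrt{v^0e}+v^0+20K^2w.\tag{12}$$

For the first, let $t$ attain $v^1$, and let $\psi$ be a primitive of $\operatorname{dist}(\cdot,\{0,t\})$. Then $|\psi(x)-\psi(x')|\ge(x-x')^2/8$. Apply the second inequality of (11) to $\psi\circ f$, followed by Cauchy–Schwarz.

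For the second, the case $w>1/2$ follows from $\operatorname{Var}f\le e\le K^2$. If $w\le1/2$, then $(\mathbb Ef)^2/2\le2v^0+2\operatorname{Var}f$, so $\mathbb Ef^2\le4v^0+5\operatorname{Var}f$. Now use $\psi(x)=x|x|/2$, for which $|\psi(x)-\psi(x')|\ge(x-x')^2/4$. This gives

$$\operatorname{Var}f\le2\,\mathbb E\big[|f|\,\|\nabla f\|\big]\le2\sqrt{v^0e}+2K\sqrt{w\,\mathbb Ef^2}\le2\sqrt{v^0e}+10K^2w+\mathbb Ef^2/10.$$

Substituting the bound on $\mathbb Ef^2$ proves (12).

**Step 2.** Draw $n=\lfloor N/k\rfloor$ disjoint $k$-subsets of $[N]$ uniformly, and condition on them. Call a cell *frequent* if its average $w$ over these sets is at least $\tau=k/(480K^2D)$. Let $\omega$ be the average over the sets of

$$\sum_cv^0+\sum_{c\text{ frequent}}v^1.$$

The bi-Lipschitz condition gives $\sum_c\operatorname{Var}f\ge k/12$ and $\sum_ce\le K^2k$ for every set. Apply the first bound in (12) to frequent cells and the second to the others. Summing and using Cauchy–Schwarz gives

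$$k/12\le4K\sqrt{k\omega}+\omega+k/24.$$

Hence $\omega=\Omega(k/K^2)$.

**Step 3.** Choose $r=\lfloor s/k\rfloor\ge2$ of the sets at random, and complete their union to a random image. Unconditionally, each of the $r$ resulting pairs has the law of Section 3. Given the sets, their attributes are independent.

Cells outside the mask contribute the terms $v^0$ to the error. Suppose $d\ge2$ of the captions select cell $c$, with values $f_1,\dots,f_d$. Whatever the image coordinate is, their total error at $c$ is at least

$$\frac1{2d}\sum_{i,i'}(f_i-f_{i'})^2\ge\frac14\sum_i\frac1{d-1}\sum_{i'\ne i}(f_i-f_{i'})^2.$$

Fix one caption's set, and condition on the other captions. If one of them selects $c$, the fixed caption's term has expectation at least $v^1/4$.

For small $c_0$ we have $\tau n\ge2$. So at a frequent cell, the average of $w$ over the other $n-1$ sets is at least $\tau/2$. By Maclaurin's inequality, another caption selects this cell with probability at least $1-(1-\tau/2)^{r-1}=\Omega(s/(K^2D))$. The expected error is therefore $\Omega(\omega s/(K^2D))=\Omega(ks/(K^4D))$.

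**Step 4.** For the upper bound, use the hashed model with random preference orders on $D'=\lfloor D/2\rfloor$ double cells, storing $(j/N,z_j)$ for concept $j$. The encoders are injective, and isometric on each cube. A mentioned concept gets its first choice in both tables except with probability at most $2s/D'$. Otherwise its double cell contributes error at most 2. So some choice of orders has expected error at most $4ks/D'$. ∎

## 11. Proofs for Section 5

*Proof of Proposition 5.1.* Choose the orders independently and uniformly, and fix concept sets $B\subset S$. The pair is aligned if every $j\in B$ receives the same cell in both tables.

Suppose this holds for all members of $B$ before $j$. Let $d_j$ and $o_j$ be the numbers of members of $B$ and of $S\setminus B$ that precede $j$. The caption cell of $j$ is uniform among $D-d_j$ cells. It is also the image cell of $j$, unless it is one of the $o_j$ cells held by omitted concepts. Since $d_j+o_j\le s-1$, agreement has conditional probability

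$$1-\frac{o_j}{D-d_j}\ge\exp\Big(-\frac{o_j}{D-s+1}\Big).$$

Multiply over $j\in B$. For uniform $B$, the mean of $\sum_jo_j$ is $k(s-k)/2$. Jensen's inequality gives the bound on average over the orders, and hence for some choice of them. ∎

*Proof of Theorem 5.2.* (i) Put $v_j=(1,j,\dots,j^{s-1})$. Any $s$ of these vectors are linearly independent. Fix $b\in\mathbb R^N$ and $\delta>0$. For a latent $\mathbf z$ with support $A$ of size $s$ or $k$, let $F(\mathbf z)$ be the unique vector in $\operatorname{span}\{v_j:j\in A\}$ with

$$\langle v_j,F(\mathbf z)\rangle=b_j+\delta z_j\qquad(j\in A).$$

Use $F$ for both encoders, and let $\hat P$ project onto the span belonging to the caption. Then (2) holds, and $F$ is affine and injective on each cube.

At $\delta=0$ each cube maps to one point. Suppose two supports $A\ne A'$ of equal size give the same point, and take $j\in A'\setminus A$. Then $b_j$ equals a fixed linear function of $(b_i)_{i\in A}$. A generic $b$ avoids these finitely many hyperplanes. For small $\delta$, the images of the cubes are then disjoint.

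(ii) Fix $B\subset S$, and let $J$ be the Jacobian of $f_{\rm I}$ on the cube of $S$. Differentiating (2) in the omitted attributes gives $\hat PJ\,\mathbb R^{S\setminus B}=0$. Comparing dimensions, the range of $\hat P$ is $J^{-\top}\mathbb R^B$. This subspace varies continuously and takes finitely many values, so it is constant on the cube. Since $\hat P$ sees only the caption, it depends only on $B$. Call it $V_B$.

Because $k<s$, for each $j\in S$ we have

$$\bigcap_{B:\ j\in B\subset S}V_B=J^{-\top}\mathbb Re_j.$$

So this line is constant on the cube. For a nonzero $v$ on it, the gradient of $\langle v,f_{\rm I}\rangle$ is everywhere a nonzero multiple of $e_j$. Thus $\langle v,f_{\rm I}\rangle=\phi(z_j)$ with $\phi$ strictly monotone.

Let $S'\ni j$ differ from $S$ in one concept, and choose a $k$-set $B$ with $j\in B\subset S\cap S'$. Since $v\in V_B$, constraint (2) gives $\langle v,f_{\rm T}\rangle=\phi(z_j)$ on the cube of $B$. It then gives $\langle v,f_{\rm I}\rangle=\phi(z_j)$ on the cube of $S'$. Differentiating shows that $v$ also spans the line of $j$ for $S'$.

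Single exchanges connect all $s$-sets containing $j$, so one pair $(v_j,\phi_j)$ serves them all. The claims about independence and ranges follow from $\mathbb Rv_j=J^{-\top}\mathbb Re_j$ and $V_B=J^{-\top}\mathbb R^B$. ∎
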